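# A Short Proof of the Generalization Bound for Weighted Representations in Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of [Anonymous, 2021] bounds the meta-test error of minimum-norm regression on a full-dimensional representation weighted by an estimated task covariance. We derive a sharper inequality from two short arguments. The first solves one linear equation and computes a chi-square moment. The second appends a test point to the data and uses rotation invariance. Neither needs ridge regularization, perturbation of pseudo-inverses, or a smallest singular value estimate.

The original statement needs a correction. With $r$ the effective dimension, it asserts confidence $1-\exp(-\Omega(r))$ for an arbitrary covariance estimate, and we show that this is false. Our bound has the best possible dependence on the confidence level. We recover exponential confidence when the covariance is known, and when the estimated spectrum does not fall too steeply.

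## 1 Introduction

A meta-learner can use earlier tasks to estimate the task covariance $\Sigma$, and then fit a new task in $\mathbb R^d$ from only $t\le d$ samples. One option is to keep the top $r$ eigenvectors of the estimate $\hat M$, as in [Kong et al., 2020]. Another is to keep all directions and weight each by the square root of its estimated eigenvalue $\hat\lambda_j$. For the second option, [Anonymous, 2021, Theorem 3.3] states that the expected generalization error $\mathcal R$ obeys

$$
\mathcal R\lesssim \Big(\Delta_0^2d+\Big(\frac{\hat\lambda_1d}{\hat\lambda_rt}+1\Big)\hat\lambda_{r+1}\Big)d \tag{1.1}
$$

with probability $1-\exp(-\Omega(r))$. Here $\Delta_0$ bounds the error in a square root of $\Sigma$. Theorem 3.1 of that paper is the case $\hat M=\Sigma$. The argument outlined there introduces a ridge penalty, splits the error, bounds extreme singular values of blocks of the data, and sends the penalty to zero.

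We know of no other proof of (1.1). The closest later work, [Sun et al., 2021], finds the asymptotic risk of weighted representations through the convex Gaussian min-max theorem, and studies estimated covariances under constraints on the weights.

Our tools come from numerical linear algebra. When $\hat M=\Sigma$, the error equals the squared residual of the randomized range finder, and our inequality (3.1) is the structural bound of [Halko et al., 2011]; see [Epperly and Webber, 2026] for sharp results on that problem. For $\hat M\ne\Sigma$, we use the classical fact that a least squares solution is no longer than the total least squares solution [Van Huffel and Vandewalle, 1991]. Testing an inverse on a random vector is borrowed from [Sankar et al., 2006]. We reprove what we use from these works. Their combination in Lemma 3.4, a bound valid for every fixed weighting, is the step we have not seen elsewhere.

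**Contributions:**

We prove that, with probability at least $1-\delta-e^{-\lfloor (t-r)/4\rfloor}$,

$$
\mathcal R\lesssim \frac{t}{t-r}\sum_{j>r}\hat\lambda_j+\frac{\Delta_0^2\,dt}{\delta^2}.
$$

For $t\ge(1+\eta)r$, with $\eta,\delta>0$ fixed, this implies (1.1). It removes the ratio $\hat\lambda_1/\hat\lambda_r$ and saves a factor $d/t$ in both terms.

We depart from the printed theorem in two ways. We require some oversampling, and for general $\hat M$ the dependence on $\delta$ is polynomial. Counterexamples show that both are needed: (1.1) can fail at $t=r$, and the factor $\delta^{-2}$ cannot be improved.

Subsection 3.1 contains the entire proof of the bound above. Subsection 3.2 gives conditions under which the printed confidence is valid, and Subsection 3.3 gives the counterexamples.

## 2 Problem formulation

Meta-training is independent of the new task and its data. We condition on it and treat $\hat M$ as a fixed symmetric matrix. A matrix or vector is called *standard Gaussian* if its entries are i.i.d. $\mathcal N(0,1)$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

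**Definition 2.1 *Weighted representation.*** Let $\Sigma=U\Lambda U^\top$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_d$ be the eigenvalues of $\hat M$, with negative ones replaced by zero as in the original algorithm, and let $\hat U$ hold the corresponding orthonormal eigenvectors. Set

$$
B=\hat U\,\mathrm{diag}\big(\hat\lambda_1^{1/2},\dots,\hat\lambda_d^{1/2}\big),\qquad \Delta=B-U\Lambda^{1/2},
$$

and let $\Delta_0\ge\|\Delta\|$.

**Definition 2.2 *Meta-test error.*** The task is $\beta\sim\mathcal N(0,\Sigma)$. The data are an independent standard Gaussian $X\in\mathbb R^{t\times d}$ and $y=X\beta$. The learner computes $\hat\alpha=(XB)^\dagger y$, and its expected generalization error is

$$
\mathcal R=\mathbb E_\beta\|B\hat\alpha-\beta\|^2 .
$$

This is a random variable depending on $X$.

Unless stated otherwise, $1\le r<t\le d$. We use the notation

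$$
G=B(XB)^\dagger,\qquad H=I-GX,\qquad \tau=\sum_{j>r}\hat\lambda_j,\qquad \kappa=\frac t{t-r},\qquad p=\Big\lfloor\frac{t-r}4\Big\rfloor .
$$

Since $\beta-B\hat\alpha=H\beta$, we have $\mathcal R=\|H(B-\Delta)\|_F^2$. Hence

$$
\sqrt{\mathcal R}\le\|HB\|_F+\Delta_0\|H\|_F. \tag{2.1}
$$

We bound each term by one lemma. Because $X\hat U$ is standard Gaussian, we may work in the basis $\hat U$, where $B$ is diagonal.

**Remark 2.3** The main proof uses two textbook facts.

1. For $V\ge0$ with $0<\mathbb EV^2<\infty$, the Paley–Zygmund inequality gives $\mathbb P(V\ge\frac12\mathbb EV)\ge(\mathbb EV)^2/(4\mathbb EV^2)$.
2. A standard Gaussian $m\times n$ matrix has expected operator norm at most $\sqrt m+\sqrt n$ [Davidson and Szarek, 2001, Theorem II.13].

## 3 Main theorems

### 3.1 Overparametrized case

**• $\hat M=\Sigma$.** With a known covariance, only the first term of (2.1) is present.

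**Theorem 3.1** *If $\hat M=\Sigma$, then $\mathcal R\le7\kappa\sum_{j>r}\lambda_j$ with probability at least $1-e^{-p}$.*

The sum is at most $d\lambda_{r+1}\le\lambda_{r+1}\lambda_1d^2/(\lambda_rt)$. For $t\ge(1+\eta)r$ we therefore obtain [Anonymous, 2021, Theorem 3.1] with its stated confidence. The theorem follows from the next lemma, which holds for every $\hat M$.

Write $X=[X_1\ X_2]$, where $X_1$ has $r$ columns, and let $B_2$ be the last $d-r$ rows of $B$. Put

$$
N=\begin{bmatrix}-X_1^\dagger X_2B_2\\ B_2\end{bmatrix}.
$$

**Lemma 3.2** *Almost surely $\|HB\|_F\le\|N\|_F$. With probability at least $1-e^{-p}$, we have $\|N\|_F^2\le7\kappa\tau$.*

*Proof.* We have $HB=BQ$, where $Q=I-(XB)^\dagger XB$ is the orthogonal projection onto $\ker(XB)$. The last $d-r$ rows of $BQ$ are $B_2Q$. Since $X_1$ has full column rank almost surely, the equation $XBQ=0$ forces the first $r$ rows to be $-X_1^\dagger X_2B_2Q$. Thus $HB=NQ$. Writing $g_j$ for the $j$-th column of $X$, we get

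$$
\|HB\|_F^2\le\|N\|_F^2=\tau+S,\qquad S=\sum_{j>r}\hat\lambda_j\|X_1^\dagger g_j\|^2. \tag{3.1}
$$

If $\tau=0$ we are done, so assume $\tau>0$.

Each $\|X_1^\dagger g_j\|^2$ has Hotelling's law, a ratio $\chi^2_r/\chi^2_{t-r+1}$ of independent chi-squares. To see this, let $W=X_1^\top X_1$ and let $h\in\mathbb R^r$ be an independent standard Gaussian vector. The variable has the law of $h^\top W^{-1}h$, and so, by rotation invariance, that of $\|h\|^2(W^{-1})_{11}$. Moreover, $1/(W^{-1})_{11}$ is the squared distance from $g_1$ to the span of $g_2,\dots,g_r$, which is $\chi^2_{t-r+1}$.

Now $S/\tau$ is a convex combination of these variables, so Jensen's inequality gives

$$
\mathbb E(S/\tau)^p\le\prod_{k=1}^p\frac{r+2k-2}{t-r+1-2k}\le(2\kappa)^p .
$$

By Markov's inequality, $S\le2e\kappa\tau$ with probability at least $1-e^{-p}$. Finally, $1+2e\kappa\le7\kappa$. ∎

The equation $XBQ=0$ also underlies the original argument. Solving it, rather than bounding its two blocks separately, is what removes $\hat\lambda_1/\hat\lambda_r$.

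**• $\hat M\ne\Sigma$.** The main result makes no assumption on the rank or spectrum of $\hat M$.

**Theorem 3.3** *For every $\delta\in(0,1]$, with probability at least $1-\delta-e^{-p}$,*

$$
\sqrt{\mathcal R}\le\sqrt{7\kappa\tau}+\frac{51\,\Delta_0\sqrt{dt}}{\delta}.
$$

*In particular, let $t\ge(1+\eta)r$ and $K\ge1$. Then (1.1) holds with implied constant $C_\eta K$, where $C_\eta$ depends only on $\eta$, with probability at least $1-\sqrt{t/(Kd)}-e^{-p}$.*

The difficulty is that $(XB)^\dagger$ can be arbitrarily large. The next lemma shows that $H$ nevertheless satisfies a bound that does not involve $B$.

**Lemma 3.4** *For every fixed $B$ and every $s>0$, we have $\mathbb P(\|H\|_F>s)\le51\sqrt{dt}/s$.*

*Proof.* Let $x\in\mathbb R^d$ be an independent standard Gaussian vector. Form $\tilde X$ by placing $x^\top$ above $X$ as row $0$, and set

$$
Z=\tilde XB,\qquad a=(1,-G^\top x)\in\mathbb R^{t+1}.
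$$

Then $H^\top x=\tilde X^\top a$. Also, $G^\top x=(B^\top X^\top)^\dagger B^\top x$ is a minimum-norm least squares solution. This says that $a$ is the shortest minimizer of $\|Z^\top v\|$ subject to $v_0=1$.

Let $\sigma^2$ be the least eigenvalue of $ZZ^\top$, and choose $w$ uniformly among the unit vectors of its eigenspace. For every fixed orthogonal $O$, the pair $(O\tilde X,Ow)$ has the law of $(\tilde X,w)$. Hence $w$ is uniform on the unit sphere of $\mathbb R^{t+1}$ and independent of $\|\tilde X\|$. Comparing $a$ with the feasible vector $w/w_0$ gives

$$
\sigma\|a\|\le\|Z^\top a\|\le\|Z^\top w\|/|w_0|=\sigma/|w_0| .
$$

So $\|a\|\le1/|w_0|$ if $\sigma>0$. The same holds if $\sigma=0$, since then $w/w_0$ is a minimizer and $a$ is the shortest one. In both cases

$$
\|H^\top x\|\le\|\tilde X\|/|w_0|. \tag{3.2}
$$

As $t\ge2$, the density of $w_0$ is at most $\Gamma(\frac{t+1}2)/(\sqrt\pi\,\Gamma(\frac t2))\le\sqrt{t/(2\pi)}$. Therefore $\mathbb P(|w_0|\le u)\le u\sqrt t$ for all $u>0$.

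Given $X$, the variable $\|H^\top x\|^2$ has mean $\|H\|_F^2$ and second moment at most $3\|H\|_F^4$. By Paley–Zygmund, it is at least half its mean with probability at least $1/12$. Together with (3.2) and independence, this gives

$$
\frac1{12}\,\mathbb P(\|H\|_F>s)\le\mathbb P\Big(\|H^\top x\|>\frac s{\sqrt2}\Big)\le\mathbb P\Big(|w_0|\le\frac{\sqrt2\,\|\tilde X\|}s\Big)\le\frac{\sqrt{2t}\;\mathbb E\|\tilde X\|}s .
$$

The claim follows from $\mathbb E\|\tilde X\|\le3\sqrt d$ and $36\sqrt2<51$. ∎

*Proof of Theorem 3.3.* Insert Lemmas 3.2 and 3.4, with $s=51\sqrt{dt}/\delta$, into (2.1). For the last assertion, take $\delta=\sqrt{t/(Kd)}$ and use $\tau\le d\hat\lambda_{r+1}$ and $\kappa\le1+1/\eta$. ∎

### 3.2 Exponential confidence

The printed confidence is valid when the estimated tail does not collapse. This covers tail eigenvalues of comparable size, the regime in which [Anonymous, 2021] compares representation dimensions.

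**Theorem 3.5** *Fix $\eta>0$ and let $t\ge(1+\eta)r$. Suppose that either*

*(a) $\hat\lambda_d>0$ and $\hat\lambda_{r+1}\le d\,\hat\lambda_d$, or*

*(b) $\hat\lambda_{r+1}\le t\,\hat\lambda_m$ for some $m$ with $(1+\eta)t\le m\le d$.*

*Then $\mathcal R\lesssim\tau+\Delta_0^2d^2$, and hence (1.1) holds, with probability $1-\exp(-\Omega(t))$. The constants depend only on $\eta$.*

*Proof.* Work on the event of Lemma 3.2. By (2.1), it suffices to show $\|H\|_F\lesssim d$.

In case (a), $\|H\|_F^2\le\|HB\|_F^2/\hat\lambda_d\lesssim\tau/\hat\lambda_d\le d^2$.

In case (b), the last $d-r$ rows of $G$ are $B_2(XB)^\dagger$. Solving for the first $r$ rows as in Lemma 3.2 gives

$$
G=\begin{bmatrix}X_1^\dagger XG\\0\end{bmatrix}+N(XB)^\dagger .
$$

Since $XG$ is an orthogonal projection,

$$
\|G\|_F\le\|X_1^\dagger\|_F+\|N\|_F\,\|(XB)^\dagger\|. \tag{3.3}
$$

For $n_1\ge n_2$, all singular values of a standard Gaussian $n_1\times n_2$ matrix lie within $\sqrt{n_2}+u$ of $\sqrt{n_1}$ with probability at least $1-2e^{-u^2/2}$ [Davidson and Szarek, 2001, Theorem II.13]. Let $X_{[m]}$ denote the first $m$ columns of $X$. With probability $1-\exp(-\Omega(t))$, we then have

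$$
\sigma_{\min}(X_1)\gtrsim\sqrt t,\qquad\sigma_{\min}(X_{[m]}^\top)\gtrsim\sqrt t,\qquad\|X\|\lesssim\sqrt d .
$$

The first term of (3.3) is thus $O(1)$. The second vanishes if $\tau=0$. Otherwise $\hat\lambda_m>0$ and $XBB^\top X^\top\succeq\hat\lambda_mX_{[m]}X_{[m]}^\top$, so its square is $\lesssim\tau/(t\hat\lambda_m)\le d$. Hence $\|H\|_F\le\sqrt d+\|G\|_F\|X\|\lesssim d$. ∎

### 3.3 Marginal case ($\operatorname{rank}B=t$)

Keeping all $d$ coordinates does not prevent $B$ from having rank $t$. The regression is then a square system, and its error has a heavy tail.

**Theorem 3.6** *Fix $\varepsilon\in(0,1)$ and an integer $\rho\ge2$. Let $t=2r$, $d=\rho t$, and*

$$
\Sigma=\mathrm{diag}(I_r,\varepsilon I_{d-r}),\qquad\hat M=\mathrm{diag}(I_r,\varepsilon I_{t-r},0),
$$

*with $U=\hat U=I$ and $\Delta_0^2=\|\Delta\|^2=\varepsilon$. For every $\delta\in(0,1)$,*

$$
\liminf_{r\to\infty}\ \mathbb P\Big(\mathcal R\ge\frac{\Delta_0^2\,dt}{4\delta^2}\Big)\ge\frac\delta2 .
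$$

Here $\tau=\varepsilon r$ is of lower order, so the second term of Theorem 3.3 is sharp up to a constant.

The right side of (1.1) is at most $3\varepsilon d^2$ in this example. Taking $\delta=\frac14\sqrt{t/(Kd)}$ shows that (1.1), with any implied constant $K\ge1$, fails with probability at least $\frac18\sqrt{t/(Kd)}-o(1)$. This matches Theorem 3.3 and rules out confidence $1-\exp(-\Omega(r))$.

For the proof we quote a limit law of [Edelman, 1988]. If $Y$ is a standard Gaussian $t\times t$ matrix, then

$$
\lim_{t\to\infty}\mathbb P\big(\sqrt t\,\sigma_{\min}(Y)\le\delta\big)=1-e^{-\delta-\delta^2/2}. \tag{3.4}
$$

*Proof of Theorem 3.6.* Write $X=[Y\ Y']$ with $Y$ square. Since exactly the first $t$ weights are nonzero, $G=\begin{bmatrix}Y^{-1}\\0\end{bmatrix}$. Let $v$ be a unit left singular vector of $Y$ for $\sigma_{\min}(Y)$. As $\Sigma\succeq\varepsilon I$,

$$
\mathcal R\ge\varepsilon\|H\|_F^2\ge\varepsilon\|Y^{-1}Y'\|_F^2\ge\varepsilon\,\frac{\|v^\top Y'\|^2}{\sigma_{\min}(Y)^2}. \tag{3.5}
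$$

The numerator is $\chi^2_{d-t}$, which exceeds $d/4$ with probability tending to one. The limit in (3.4) is at least $\delta/2$. ∎

**Remark 3.7** The same obstruction occurs for the moment estimator of [Anonymous, 2021]. Normalized to have mean $\Sigma$, it is

$$
\hat M=\frac1{2n}\sum_{j=1}^n(a_jb_j^\top+b_ja_j^\top),
$$

where $a_j,b_j$ average $yx$ over the two halves of batch $j$. Keep $\Sigma$ as above, let $d=2t$, and use $n=t$ independent tasks.

The $2t$ vectors $a_j,b_j$ are almost surely linearly independent. By Sylvester's law of inertia, $\hat M$ has exactly $t$ positive eigenvalues, so (3.5) applies in the basis $\hat U$. As the batches grow, $\hat M$ approaches the sample covariance of the tasks. For long enough batches, $\hat\lambda_1$ and $\|\Delta\|$ are therefore $O(1)$ with probability tending to one. With $\Delta_0=\|\Delta\|$, the right side of (1.1) is $O(d^2)$. By (3.4) and (3.5), the failure probability again stays bounded away from zero.

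**Remark 3.8** The endpoint $t=r$ must be excluded even when $\hat M=\Sigma$. Take $d=2r$ and $\Sigma=\mathrm{diag}(I_r,\varepsilon I_r)$, so that the right side of (1.1) is $6r\varepsilon$. As $\varepsilon\to0$, the matrix $G$ tends to $\begin{bmatrix}X_1^{-1}\\0\end{bmatrix}$, and so

$$
\liminf_{\varepsilon\to0}\mathcal R/\varepsilon\ge\|X_1^{-1}X_2\|_F^2 .
$$

By (3.4) and the last inequality of (3.5), this exceeds any fixed multiple of $r$ with probability tending to one. Thus (1.1) fails when $\varepsilon=\varepsilon(r)$ is small enough.

## 4 Conclusion and discussion

The error of a weighted representation has two parts. The first is the error under the estimated covariance, which is controlled by solving $XBQ=0$. When $\hat M=\Sigma$, the quantity $\|N\|_F^2$ is exactly the error of least squares on the top $r$ directions. Inequality (3.1) therefore also shows that weighting is at least as good as truncation for almost every data matrix.

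The second part is the cost of estimating the covariance. It is controlled by one coordinate of a uniformly random unit vector. The worst case, up to constants, is a representation of rank $t$, which is the peak of the double descent curve. Both arguments use Gaussian inputs, and it would be useful to have a substitute for Lemma 3.4 for data that are not rotation invariant.

## References

[Anonymous, 2021] Anonymous (2021). Towards understanding the role of representation dimension in meta-learning. Manuscript submitted to AISTATS 2021.

[Davidson and Szarek, 2001] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366.

[Edelman, 1988] Edelman, A. (1988). Eigenvalues and condition numbers of random matrices. *SIAM Journal on Matrix Analysis and Applications*, 9(4):543–560.

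[Epperly and Webber, 2026] Epperly, E. N. and Webber, R. J. (2026). Sharp analysis of sketched least squares and randomized low-rank approximation. *arXiv preprint arXiv:2605.19096*.

[Halko et al., 2011] Halko, N., Martinsson, P.-G., and Tropp, J. A. (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53(2):217–288.

[Kong et al., 2020] Kong, W., Somani, R., Song, Z., Kakade, S., and Oh, S. (2020). Meta-learning for mixed linear regression. *arXiv preprint arXiv:2002.08936*.

[Sankar et al., 2006] Sankar, A., Spielman, D. A., and Teng, S.-H. (2006). Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications*, 28(2):446–476.

[Sun et al., 2021] Sun, Y., Narang, A., Gulluk, H. I., Oymak, S., and Fazel, M. (2021). Towards sample-efficient overparameterized meta-learning. In *Advances in Neural Information Processing Systems*. arXiv:2201.06142.

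[Van Huffel and Vandewalle, 1991] Van Huffel, S. and Vandewalle, J. (1991). *The Total Least Squares Problem: Computational Aspects and Analysis*. SIAM.
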